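# The approximation threshold of expected utility knapsack for every convex family of marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the expected utility knapsack problem, items have nonnegative and arbitrarily dependent random values, and we seek a feasible set whose total value has the largest expected utility. We determine the approximability of this problem for every concave nondecreasing utility and every convex family of marginal distributions under which the utility has a finite second moment. The threshold is a ratio defined by Poisson resampling. One sampling algorithm comes arbitrarily close to it, and under the non-uniform Exponential Time Hypothesis no polynomial time algorithm exceeds it. For values with mean 1 and variance at most $c^2$, the threshold is $1$ for power utility, $1-\frac{c^2}{e(2+c^2)}$ for $\ln(1+t)$, and $1-\frac{c^2}{e(1+c^2)}$ for exponential utility.

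*Keywords:* Knapsack problem, Utility maximization, Sample average approximation, Configuration LP, Hardness of approximation

*MSC:* 90C15, 68W25, 68Q17

## 1. Introduction

This paper determines how well the expected utility knapsack problem can be approximated. An instance consists of items $\mathcal U=\{1,\dots,n\}$, positive integer weights $b_i\le B$, and a random vector $\tilde a\in\mathbb R_+^n$ of values. Writing $x(S)=\sum_{i\in S}x_i$, the problem is

$$\mathrm{OPT}=\max_{S\subseteq\mathcal U}\{F(S):=\mathbb E f(\tilde a(S))\mid b(S)\le B\}.\tag{SP}$$

Throughout, the utility $f:\mathbb R_+\to\mathbb R_+$ is continuous, concave, nondecreasing and not identically zero, and $f(0)=0$. For $0\le s\le t$, $t>0$ and $y\ge0$ we then have

$$f(s)\ge (s/t)f(t),\qquad 0\le f(y+t)-f(y+s)\le f(t)-f(s).\tag{1}$$

An algorithm sees $\tilde a$ through independent samples. It is also given a number $\Lambda\ge1$ with $\mathbb E f(\tilde a_i)^2\le\Lambda^2\mathrm{OPT}^2$ for all $i$. Polynomial time means polynomial in $n$, $\Lambda$ and $\log B$, and approximation ratios are in expectation.

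Yu and Ahmed [1] studied whether the structure of (SP) allows one to beat the ratio $1-1/e$ of general submodular maximization [2, 3]. Their bound depends on the instance, and for power utility it tends to $1-1/e$ as $B$ grows. We show that the answer depends jointly on the utility and on the distributions of the individual values.

Let $\mathcal M$ be a family of laws on $\mathbb R_+$ that contains a law other than the point mass at zero. We always assume $\int f^2d\mu<\infty$ for each $\mu\in\mathcal M$. Let $\mathrm{SP}(f,\mathcal M)$ be the set of instances in which every $\tilde a_i$ has its law in $\mathcal M$. The dependence between items is unrestricted. We call $\mathcal M$ *convex* if it is closed under finite mixtures. A single law is a convex family, and so is any family given by bounds on raw moments, tail probabilities or the support.

**Definition 1.** A *template* consists of integers $1\le h<k$, a random vector $Z\in\mathbb R_+^k$, and a random signal $W$ that determines $Z_{h+1},\dots,Z_k$. These coordinates are *revealed* and the first $h$ are *hidden*. The *marginal* of the template is $\frac1k\sum_j\mathrm{Law}(Z_j)$. Put

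$$\beta=\sum_{j>h}Z_j,\qquad \nu_W=\sum_{j\le h}\mathrm{Law}(Z_j\mid W),$$

$$V=\mathbb E f(Z_1+\dots+Z_k),\qquad U=\mathbb E f(\beta+\Pi(\nu_W)),$$

where $\Pi(\nu)$ is the sum of the points of a Poisson process with intensity $\nu$. Let $\tau_D(f,\mathcal M)$ be the infimum of $U/V$ over templates with marginal in $\mathcal M$, $V>0$ and $k\ge Dh$. Let

$$\tau(f,\mathcal M)=\lim_{D\to\infty}\tau_D(f,\mathcal M).$$

Thus $U$ is the utility left when each hidden value is replaced by a Poisson(1) number of copies that are independent given the signal. The limit exists because $\tau_D$ is nondecreasing in $D$. Taking $W=Z$ and using Jensen's inequality shows $\tau_D\le1$.

**Theorem 2.**

*(a) For every $\epsilon>0$ and integer $D\ge2$ there is a randomized polynomial time algorithm, which evaluates $f$ and is not told $\mathcal M$, whose ratio on $\mathrm{SP}(f,\mathcal M)$ is at least $\tau_D(f,\mathcal M)-\epsilon$ for every $f$ and every convex $\mathcal M$.*

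*(b) Under the non-uniform Exponential Time Hypothesis, for every $f$ and $\mathcal M$, no randomized polynomial time algorithm has a constant ratio larger than $\tau(f,\mathcal M)$ on $\mathrm{SP}(f,\mathcal M)$. This holds even for unit weights and identically distributed values.*

For convex $\mathcal M$, the supremum of the achievable ratios is therefore $\tau(f,\mathcal M)$. The value of $D$ needed to approach it depends on $f$ and $\mathcal M$. Our contribution has three parts.

**An optimal algorithm.** We strengthen the configuration LP of Makarychev and Sviridenko [4] by exhaustive sampling in the style of [5]. A constant number of guessed items predicts, in most scenarios, the total of all but the largest values in an optimal set. Every solution of the resulting LP yields a template that bounds its rounding loss.

**A matching reduction.** Every template with $k/h$ large yields hard instances with exactly the same marginal. We follow the label cover approach of Feige [3], but the hidden vector may have any dimension and any law. The main tool is a Poisson replacement inequality whose relative error depends on neither (Lemma 6).

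**Explicit thresholds.** Theorem 11 evaluates $\tau$ for power, logarithmic and bounded utilities. Exponential utility belongs to the last class. In Table 1, $P$ is a Poisson variable of mean 1 and $0<p<1$. The Pareto entries for $t^p$ assume $2p<\alpha$, so that the second moment is finite.

| Marginals | $t^p$ | $\ln(1+t)$ | bounded $f$ |
|---|---|---|---|
| mean 1, variance $\le c^2$ | $1$ | $1-\frac{c^2}{e(2+c^2)}$ | $1-\frac{c^2}{e(1+c^2)}$ |
| Pareto, index $\alpha>1$ | $1$ | $1$ | $1$ |
| Pareto, index $\alpha<1$ | $\mathbb E P^p$ | $1-\frac{1-\alpha}{e}$ | $1$ |
| unrestricted | $\mathbb E P^p$ | $1-\frac1e$ | $1-\frac1e$ |

*Table 1: Values of $\tau(f,\mathcal M)$.*

The closest earlier work is as follows. Makarychev and Sviridenko [4] obtain the ratio $\inf_{t>0}\mathbb Ef(tP)/f(t)$ for sums of concave functions of nonnegative linear forms. Barman, Fawzi and Fermé [6], extending [7, 8], find the threshold for $0/1$ values and sublinear utility under a cardinality constraint; see [9] for faster algorithms. The last row of Table 1 is close to these results and is included for comparison. Their ratios depend on the utility alone, so they do not give the larger entries above it. For independent values, approximation schemes are known [10, 11]. Yoshida [12] improves on $1-1/e$ for knapsack objectives of bounded curvature. Our ratio is a conditional relative of the correlation gap [13], and Theorem 2 is in the spirit of Raghavendra's theorem that one algorithm is optimal for all constraint satisfaction problems under the Unique Games Conjecture [14].

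## 2. Sample Average Approximation

Draw independent samples $a^1,\dots,a^N$ of $\tilde a$, called *scenarios*, and consider

$$\mathrm{OPT}^N=\max_{S\subseteq\mathcal U}\Big\{F^N(S):=\frac1N\sum_{\omega=1}^N f(a^\omega(S))\ \Big|\ b(S)\le B\Big\}.\tag{SA}$$

Let $\mu_i$ be the law of $\tilde a_i$ and $\hat\mu_i$ its empirical law. Since $\hat\mu_i$ need not lie in $\mathcal M$, we must control the marginals as well as the objective. Define

$$d(\mu,\mu')=\int_0^\infty|\mu(f>t)-\mu'(f>t)|\,dt.$$

This distance is jointly convex. It equals $\mathbb E|f(Y)-f(Y')|$ when $(Y,Y')$ is the quantile coupling of $\mu$ and $\mu'$. Put

$$\Gamma_1=\sum_i d(\hat\mu_i,\mu_i),\qquad \Gamma_2=\max_S|F^N(S)-F(S)|.$$

**Lemma 3.** *If $0<\epsilon\le1$ and $N\ge(3n\Lambda/\epsilon)^4$, then $\mathbb E\Gamma_1$ and $\mathbb E\Gamma_2$ are at most $\epsilon\,\mathrm{OPT}$.*

*Proof.* The integrand of $d(\hat\mu_i,\mu_i)$ has mean at most $\min\{N^{-1/2},\,2\Lambda^2\mathrm{OPT}^2/t^2\}$. Splitting the integral at $t=\Lambda N^{1/4}\mathrm{OPT}$ gives $\mathbb E\Gamma_1\le3n\Lambda N^{-1/4}\mathrm{OPT}$.

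Each of the $2^n$ variables $f(\tilde a(S))$ is at most $\sum_if(\tilde a_i)$, whose second moment is at most $(n\Lambda\,\mathrm{OPT})^2$. Symmetrization and the maximal inequality for finitely many Rademacher sums [15] give $\mathbb E\Gamma_2\le2n\Lambda\,\mathrm{OPT}\sqrt{2\ln(2^{n+1})/N}$. ∎

**Lemma 4.** *Given a template with marginal $\hat\mu$ and a law $\mu$, there is a template with the same $k,h$ and marginal $\mu$ whose values $U$ and $V$ each differ from the original ones by at most $k\,d(\hat\mu,\mu)$.*

*Proof.* Apply the transition kernel of the quantile coupling independently to each $Z_j$, obtaining $Z_j'$. Append the new revealed values to the signal. The new marginal is $\mu$, and $\sum_j\mathbb E|f(Z_j)-f(Z_j')|=k\,d(\hat\mu,\mu)$.

By (1), changing one term of a sum from $z$ to $z'$ changes its utility by at most $|f(z)-f(z')|$. This proves the claim for $V$. The appended information does not affect the conditional law of $(Z_j,Z_j')$ for $j\le h$. We can therefore couple the two Poisson sums through one Poisson process of pairs, with intensity $\sum_{j\le h}\mathrm{Law}((Z_j,Z_j')\mid W)$. The same bound follows for $U$. ∎

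**Remark 5.** In our algorithm we treat arithmetic and evaluations of $f$ as exact. Few digits of the samples matter: by (1), rounding them down to relative precision $\epsilon/n$ adds at most $\epsilon\,\mathrm{OPT}$ to each expectation in Lemma 3. Theorem 2(b) concerns randomized Turing machines that may read as many digits as their running time permits.

## 3. Poisson Sums

Let $g:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing, and let $\nu$ be a finite measure with $\int g\,d\nu<\infty$. Define

$$\varphi(s)=\mathbb E g(\Pi(s\nu)),\qquad \Delta(t)=\int\big(g(t+z)-g(t)\big)\,\nu(dz).$$

The function $\Delta$ is nonnegative and nonincreasing. Differentiating the Poisson series gives $\varphi'(s)=\mathbb E\Delta(\Pi(s\nu))$. Hence $\varphi$ is nonnegative, nondecreasing and concave, so

$$s\varphi'(s)\le\varphi(s),\qquad \varphi(\pi)\ge\pi\varphi(1)\quad(0\le\pi\le1).\tag{2}$$

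Call $X$ a *$y$-cluster* if it is a finite sum of nonnegative random variables, dependent in any way, whose laws add up to $y\nu$ on $(0,\infty)$. Since $z\mapsto g(t+z)-g(t)$ is subadditive,

$$\mathbb Eg(t+X)\le g(t)+y\Delta(t).\tag{3}$$

**Lemma 6.** *(a) A $y$-cluster $X$ satisfies $\mathbb Eg(X)\le\varphi(s)+y\varphi'(s)$ for every $s\ge0$.*

*(b) Let $X_1,\dots,X_m$ be independent, where $X_\rho$ is a $y_\rho$-cluster, and let $y=\sum_\rho y_\rho$. For $0<\epsilon\le1$,*

$$\mathbb Eg\Big(\sum_\rho X_\rho\Big)\le\varphi(y+2\epsilon)+\frac{\varphi(1)}{\epsilon^2}\sum_\rho y_\rho^2 .$$

*Proof.* For (a), add an independent $\Pi(s\nu)$ to $X$ and apply (3).

For (b), we add a Poisson sum of random intensity and then replace the clusters one at a time. With all summands independent, let

$$\psi_\rho(s)=\mathbb Eg\Big(\sum_{l>\rho}X_l+\Pi\Big(\big(s+\sum_{l<\rho}y_l\big)\nu\Big)\Big).$$

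As above, $\psi_\rho$ is concave and $0\le\psi_\rho'\le\varphi'$. Take $s$ uniform on $[\epsilon,2\epsilon]$. Put $H_0=\mathbb Eg(\sum_lX_l+\Pi(s\nu))$ and $H_\rho=\mathbb E\psi_\rho(s+y_\rho)$. Then $H_0\ge\mathbb Eg(\sum_lX_l)$ and $H_m\le\varphi(y+2\epsilon)$. By (3) and concavity, respectively,

$$H_{\rho-1}\le\mathbb E[\psi_\rho(s)+y_\rho\psi_\rho'(s)],\qquad H_\rho\ge\mathbb E[\psi_\rho(s)+y_\rho\psi_\rho'(s+y_\rho)].$$

Therefore

$$H_{\rho-1}-H_\rho\le\frac{y_\rho}{\epsilon}\Big(\int_\epsilon^{\epsilon+y_\rho}\psi_\rho'-\int_{2\epsilon}^{2\epsilon+y_\rho}\psi_\rho'\Big)\le\frac{y_\rho^2\varphi'(\epsilon)}{\epsilon}\le\frac{y_\rho^2\varphi(1)}{\epsilon^2},$$

where the last step uses (2). Sum over $\rho$. ∎

We also need a standard comparison (cf. [4, 6]). For independent Bernoulli variables $\xi_i$ with means $x_i$, and numbers $a_i\ge0$,

$$\mathbb Ef\Big(\sum_i\xi_ia_i\Big)\ge\mathbb Ef\Big(\Pi\Big(\sum_ix_i\delta_{a_i}\Big)\Big).\tag{4}$$

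To see this, replace the $\xi_i$ by Poisson variables one at a time, using $f(t+ja)\le f(t)+j(f(t+a)-f(t))$ for integers $j\ge0$.

## 4. Utility Maximization over a Knapsack

We now give the algorithm for (SA). Fix $D\ge2$ and $\epsilon\le1/100$ with $1/\epsilon$ an integer. Set

$$k_0=4D^2/\epsilon^3,\qquad \ell=\lceil2D^2\epsilon^{-2}\ln(2/\epsilon)\rceil .$$

The algorithm guesses the size $k>k_0$ of an optimal set, a set $T$ of $1/\epsilon$ items, and a multiset $I$ of $\ell$ items called the *panel*. Put $h=\lfloor k/D\rfloor$ and $\lambda=h/k\ge1/(2D)$.

Consider one scenario $\omega$ and write $a=a^\omega$. Let $Q_I$ be the left-continuous quantile function of the panel values $(a_i)_{i\in I}$. The *forecast* for this scenario is

$$\theta=Q_I(1-3\lambda/4),\qquad \hat\beta=k\int_0^{1-\lambda}Q_I(u)\,du.$$

Let $\bar a_i$ be $a_i$ rounded down to a multiple of $\theta/k$, with $\bar a_i=0$ if $\theta=0$. A *configuration* is a pair $C=(H,L)$ of disjoint item sets with $|H|=h$ and $|L|=k-h$. It *fits* the scenario if

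1. $a_i\le\theta$ for all $i\in L$;
2. $a_i\ge\theta$ for at least $h/2$ items of $H$;
3. $|\bar a(L)-\hat\beta|\le2\epsilon h\theta$.

Under condition 1 we have $0\le a(L)-\bar a(L)\le\theta\le\epsilon h\theta$. A fitting configuration therefore satisfies

$$a(H)\ge h\theta/2,\qquad |a(L)-\hat\beta|\le3\epsilon h\theta.\tag{5}$$

Define $\mathrm{val}_\omega(C)$ by rounding each value in $H\cup L$ down to a multiple of $(\epsilon/k)\max_{i\in H\cup L}a_i$ and applying $f$ to the sum. By (1), it lies between $(1-\epsilon)f(a(H\cup L))$ and $f(a(H\cup L))$.

The variables of our linear program are a vector $x\in[0,1]^n$ and, for each scenario, a probability distribution $z_\omega$ on configurations. Split $\frac1N\sum_{\omega,C}z_\omega(C)\mathrm{val}_\omega(C)$ as $R^++R^-$, where $R^+$ collects the terms in which $C$ fits $\omega$. The program is

$$\begin{aligned}\max\ &R^+\\ \text{s.t. }&R^-\le2\epsilon R^+,\qquad \textstyle\sum_ib_ix_i\le B,\\ &\Pr\nolimits_{(H,L)\sim z_\omega}[i\in H\cup L]=x_i&&\text{for all }\omega,i,\\ &x_i=1&&\text{for }i\in T,\\ &x_i=0&&\text{if }F^N(T\cup\{i\})>(1+\epsilon)F^N(T).\end{aligned}\tag{LP}$$

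**Algorithm 1: Forecast and round**

```
record every feasible set with at most k0 items;
forall k with k0 < k ≤ n, sets T and panels I do
    if (LP) is feasible then
        compute an optimal solution (x, z);
        while x has two fractional coordinates i, j do
            move x along ±(e_i/b_i − e_j/b_j) until x_i or x_j is integral,
            with the sign drawn so that the mean of x is unchanged;
        record {i : x_i = 1};
Result: the recorded set Ŝ with the largest F^N
```

**Theorem 7.** *Algorithm 1 returns a feasible set in time $n^{O(D^2/\epsilon^3)}\mathrm{poly}(N,\log B)$. For every sample, either it solves (SA) exactly, or there is a template with $k\ge Dh$ such that*

$$V\ge(1-14\epsilon)\mathrm{OPT}^N,\qquad \mathbb EF^N(\hat S)\ge(1-30\epsilon)(U-3\epsilon V)-\epsilon\,\mathrm{OPT}^N.$$

*The marginal of this template is $\frac1k\sum_ix_i\hat\mu_i$ for some $x\in[0,1]^n$ with $\sum_ix_i=k$.*

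### 4.1. Proof of Theorem 7

*Solving the program.* Fix a scenario and an item that is to have the largest value in the configuration. Build a layered network that decides, item by item, whether to put the item in $H$, in $L$, or in neither. The fixed item must be used, and more valuable items may not be.

A node records $|H|$, $|L|$, whether condition 1 has failed, the count in condition 2, the sum $\bar a(L)$ as long as condition 1 holds, and the rounded sum that defines $\mathrm{val}_\omega$. Each takes $O(k^2/\epsilon)$ values. The last node of a path determines whether its configuration fits and what its value is. Join these networks at a common source. Distributions $z_\omega$ are then represented by unit flows, and (LP) becomes a linear program of polynomial size.

*A good guess.* Let $O$ be optimal for (SA). If $|O|\le k_0$ it is recorded, so assume $k=|O|>k_0$. As in [1, 2], order $O$ greedily by marginal gain and let $T$ consist of its first $1/\epsilon$ items. By submodularity, every other item of $O$ adds at most $\epsilon F^N(T)$ to $T$.

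Draw the panel uniformly from $O$ with replacement, and put $\eta=\epsilon/(2D)\le\epsilon\lambda$. Call a scenario *accurate* if the empirical distribution functions of the values in $I$ and in $O$ differ by at most $\eta$ everywhere. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], each scenario is inaccurate with probability at most $2e^{-2\ell\eta^2}\le\epsilon$. Hence for some panel the inaccurate scenarios contribute at most $\epsilon\,\mathrm{OPT}^N$ to $F^N(O)$. Fix this panel.

In each scenario let $H$ contain the $h$ most valuable items of $O$, and let $L=O\setminus H$. Let $Q_O$ be the quantile function of the values in $O$. In an accurate scenario, $Q_O(u)\le Q_I(u+\eta)$ and $Q_I(u)\le Q_O(u+\eta)$ for $0<u\le1-\eta$. Since $\eta\le\lambda/4$,

$$Q_O(1-\lambda)\le\theta\le Q_O(1-\lambda/2),$$

which gives conditions 1 and 2. Also

$$\int_0^{1-\lambda-\eta}Q_I\ \le\ \frac{a(L)}k=\int_0^{1-\lambda}Q_O\ \le\ \int_0^{1-\lambda+\eta}Q_I .$$

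Thus $|a(L)-\hat\beta|\le k\eta\theta\le\epsilon h\theta$, which gives condition 3. These configurations, together with $x=\mathbf 1_O$, have $R^-\le\epsilon\,\mathrm{OPT}^N$ and $R^+\ge(1-\epsilon)^2\mathrm{OPT}^N$. They are therefore feasible. From now on $(x,z)$ is the optimal solution computed for this guess, so $R^+\ge(1-2\epsilon)\mathrm{OPT}^N$.

*Rounding.* Let $G$ be the multilinear extension of $F^N$. The while loop is randomized pipage rounding [17, 18]. It preserves $\sum_ib_ix_i$, and submodularity makes $G$ convex along each move, so the mean of $G$ does not decrease. At most one fractional item is dropped at the end. The remaining set contains the feasible set $T$, so the loss is at most $\epsilon F^N(T)$. Hence

$$\mathbb EF^N(\hat S)\ge G(x)-\epsilon\,\mathrm{OPT}^N.\tag{6}$$

*The template.* Draw a uniform scenario $\omega$ and a configuration $C=(H,L)\sim z_\omega$. The hidden coordinates are the values in $H$.

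- If $C$ fits, draw $(H',L')$ independently from $z_\omega$ conditioned on fitting. The revealed coordinates are the values in $L'$. The signal consists of $\omega$, $L'$ and the fact that $C$ fits.
- If $C$ does not fit, the revealed coordinates are the values in $L$. The signal consists of $\omega$ and $C$.

Given $\omega$, the revealed item set has the same law as $L$. The marginal is therefore $\frac1k\sum_ix_i\hat\mu_i$, and $\sum_ix_i=k$.

Write $U=U^++U^-$ and $V=V^++V^-$ for the contributions of the two cases. In the first case, (5) gives $a(L')\ge a(L)-12\epsilon\,a(H)$, so

$$V\ge V^+\ge(1-12\epsilon)R^+\ge(1-14\epsilon)\mathrm{OPT}^N.$$

In the second case the signal determines all coordinates, and Jensen's inequality gives

$$U^-\le V^-\le\frac{R^-}{1-\epsilon}\le\frac{2\epsilon R^+}{1-\epsilon}\le3\epsilon V.$$

In view of (6), it remains to prove $G(x)\ge(1-30\epsilon)U^+$.

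Fix a scenario in which $C$ fits with probability $\pi>0$. Let $\nu^H$ and $\nu^L$ be the means of $\sum_{i\in H}\delta_{a_i}$ and $\sum_{i\in L}\delta_{a_i}$ conditioned on fitting. Let $X=\Pi(\nu^H)$ and $Y=\Pi(\nu^L)$ be independent, and put $y=\hat\beta+3\epsilon h\theta$.

We have $\sum_ix_i\delta_{a_i}\ge\pi(\nu^H+\nu^L)$. By (4) and (2), the scenario contributes at least $\pi\mathbb Ef(X+Y)/N$ to $G(x)$. By (5), it contributes at most $\pi\mathbb Ef(X+y)/N$ to $U^+$. If $\theta=0$ then $y=0$ and we are done.

Suppose $\theta>0$. Then $\mathbb EY\ge y-6\epsilon h\theta$ and $\mathrm{Var}\,Y\le k\theta^2$. The number of terms of $X$ that are at least $\theta$ is Poisson with mean at least $h/2$. Chebyshev's inequality and $k>k_0$ give

$$\Pr[Y<y-7\epsilon h\theta]\le\frac{k}{\epsilon^2h^2}\le\epsilon,\qquad \Pr[X<h\theta/4]\le\frac8h\le\epsilon.$$

Outside these two events, $X+Y\ge(1-28\epsilon)(X+y)$. Two nondecreasing functions of $X$ are nonnegatively correlated, so

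$$\mathbb Ef(X+Y)\ge(1-\epsilon)(1-28\epsilon)\,\mathbb E\big[f(X+y)\mathbf 1_{X\ge h\theta/4}\big]\ge(1-30\epsilon)\,\mathbb Ef(X+y).$$

Summing over the scenarios completes the proof. ∎

### 4.2. Combining SAA and Algorithm 1

*Proof of Theorem 2(a).* Run Algorithm 1 on $N=\lceil(3n\Lambda/\epsilon)^4\rceil$ samples. We show that the ratio is at least $\tau_D-51\epsilon$, and we may assume that this number is positive.

Consider the template of Theorem 7. By convexity, $\frac1k\sum_ix_i\mu_i\in\mathcal M$. The distance from this law to the marginal of the template is at most $\Gamma_1/k$. Lemma 4 and Definition 1 therefore give $U\ge\tau_DV-2\Gamma_1$. Hence, given the sample,

$$\mathbb EF^N(\hat S)\ge(\tau_D-48\epsilon)\mathrm{OPT}^N-2\Gamma_1 .$$

This also holds when (SA) is solved exactly. Now use $F(\hat S)\ge F^N(\hat S)-\Gamma_2$, the inequality $\mathbb E\,\mathrm{OPT}^N\ge\mathrm{OPT}$, and Lemma 3. Finally rescale $\epsilon$. ∎

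## 5. Hardness of Approximation

The non-uniform Exponential Time Hypothesis states that, for some $s>0$, 3SAT on $n_0$ variables has no circuits of size $O(2^{sn_0})$. By sparsification [19] and variable splitting, we may restrict it to formulas in which each variable occurs at most four times.

A *projection game* has left vertices $v\in[K]$, right vertices $u$, a distribution on pairs $(v,u)$, and maps $\pi_{vu}$ from the labels of $v$ to the labels of $u$. Its *value* is the maximum over labelings of $\Pr[\pi_{vu}(\sigma_v)=\rho_u]$. In all our games $v$ is uniformly distributed.

**Lemma 8.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. For every fixed integer $\kappa\ge1$, such a formula can be turned in time $O(2^{C_\delta n_0/\kappa})$ into a projection game in which $K$ depends only on $\delta$ and $\kappa$. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.*

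*Proof.* Guruswami, Lin, Ren, Sun and Wu [20, Theorem 1.3] give a two-query verifier with perfect completeness, soundness $1-1/9600$, and alphabet size $2^{O(n_0/\kappa)}$. Its proof length is bounded by a function of $\kappa$. For fixed $\kappa$ it is constructed in time polynomial in the alphabet size, with an absolute exponent.

Merge the tests on each pair of positions and round their probabilities. The verifier then picks uniformly from a list of tests whose length depends only on $\kappa$, and it has soundness $1-10^{-4}$. We may assume that every test has an accepting pair of answers, since otherwise the formula is visibly unsatisfiable.

Let $v$ be a test, labeled by an accepting pair, and let $u$ be one of its two positions chosen at random. This game has value $1$ or at most $1-10^{-4}/2$. By [21, Corollary 1.2], the $t$-fold repetition of a projection game of value at most $1-\zeta$ has value at most $(1-\zeta^2/16)^t$. Choose $t$ according to $\delta$. ∎

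**Theorem 9.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. From a projection game with $K$ left vertices and a template with marginal $\mu\in\mathcal M$ and $k\ge(K+1)h/\epsilon$, one can build a unit weight instance of (SP) in which every value has law $\mu$, and*

- *$\mathrm{OPT}\ge(1-\epsilon)V$ if the game has value $1$;*
- *$\mathrm{OPT}\le(1+5\epsilon)U$ if the game has value at most $\delta$.*

*Given draws from the template, including repeated draws with the same signal, the instance can be sampled in time polynomial in $k$ and the size of the game.*

The number $\delta$ does not depend on the template. This is essential, because the template can be chosen only after $K$ is known.

### 5.1. Proof of Theorem 9

Put $\gamma=\epsilon^3$, $J=\lceil2/(\gamma\epsilon)\rceil$ and $\delta=\epsilon^34^{-J}$. Let $m=\lfloor(k-h)/K\rfloor$ and $B=Km$. Then $m\ge h$ and $(1-\epsilon)k\le B\le k-h$.

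A *slot* is a pair $(v,i)\in[K]\times[m]$. There is one item $(v,i,\sigma)$ for every slot and every label $\sigma$ of $v$. The capacity is $B$. A scenario is generated as follows.

1. Draw $W$. Map the $B$ slots to the revealed coordinates by a uniformly random injection. This gives every slot a *default* value.
2. Independently draw $r$ uniformly from $\{2,4,\dots,2^J\}$ and a right vertex $u$ from its marginal law. Draw $v_1,\dots,v_r$ independently from the law of $v$ given $u$. Write $\mathcal E=(r,u,v_1,\dots,v_r)$.
3. Independently for each label $\rho$ of $u$, draw a hidden vector $Z^\rho$ from its law given $W$, and draw a *placement*. In a placement, each index $j\le h$ is independently discarded with probability $1-B/k$, and otherwise sent to $v_l$ for a uniform $l\in[r]$. Indices sent to the same vertex occupy distinct, uniformly random slots of that vertex.
4. Item $(v,i,\sigma)$ receives $Z_j^\rho$ if $v$ is one of the $v_l$, $\rho=\pi_{vu}(\sigma)$, and placement $\rho$ puts $j$ in slot $(v,i)$. Otherwise it receives the default value of its slot.

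*Marginals.* Let $n_v=|\{l:v_l=v\}|$. Given $\mathcal E$, an item at $v$ receives the hidden index $j$ with probability

$$\frac Bk\cdot\frac{n_v}{rm}.\tag{7}$$

Since $\mathbb E[n_v/r]=1/K$, the unconditional probability is $1/k$. Each revealed index has probability $(1-h/k)/(k-h)=1/k$ as well. The choice of index is independent of $W$ and of the hidden vectors, so every value has law $\mu$.

*Value 1.* Take a perfect labeling and select the $B$ items $(v,i,\sigma_v)$. All hidden values that they receive come from the single vector $Z^{\rho_u}$, and distinct items receive distinct indices. Their total is thus distributed as the sum of a random subset of the coordinates of $Z$. The subset is independent of $Z$ and contains each index with probability $B/k$. By (1), the expected utility is at least $(B/k)V\ge(1-\epsilon)V$.

*Value at most $\delta$.* Fix $S$ with $|S|\le B$. Let $X_\rho$ be the total that items of $S$ receive from $Z^\rho$. The value of $S$ is at most $\sum_\rho X_\rho$ plus the sum of the defaults of its items. Given $W$, the latter sum is independent of the former and has mean $|S|\beta/(k-h)\le\beta$. Jensen's inequality gives

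$$F(S)\le\mathbb Ef\Big(\beta+\sum_\rho X_\rho\Big).\tag{8}$$

Define

$$w_v(\sigma)=\frac{B}{km}\,|\{i:(v,i,\sigma)\in S\}|,\qquad |w_v|=\sum_\sigma w_v(\sigma),\qquad w_{vu}(\rho)=\sum_{\sigma:\,\pi_{vu}(\sigma)=\rho}w_v(\sigma).$$

The average of $|w_v|$ over $v$ is at most 1. Given $W$ and $\mathcal E$, the $X_\rho$ are independent. By (7), $X_\rho$ is a $y_\rho$-cluster for $\nu_W$, where

$$y_\rho=\frac1r\sum_{l=1}^r w_{v_lu}(\rho).$$

These numbers depend only on $\mathcal E$, and $y=\sum_\rho y_\rho$ has mean at most 1.

Call $\mathcal E$ *good* if $|w_{v_l}|\le\gamma r$ for all $l$, and *bad* otherwise. The powers of two below $|w_v|/\gamma$ sum to at most $2|w_v|/\gamma$, so

$$\Pr[\text{bad}]\le\frac1J\sum_r r\Pr_v[\,|w_v|>\gamma r\,]\le\frac2{\gamma J}\le\epsilon.\tag{9}$$

Next expand $\sum_\rho y_\rho^2=r^{-2}\sum_{l,l'}\langle w_{v_lu},w_{v_{l'}u}\rangle$. For good $\mathcal E$, the terms with $l=l'$ total at most $\gamma y$.

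To bound the other terms, set $w_v$ to zero whenever $|w_v|>2^J$. This changes nothing for good $\mathcal E$. Label each $v$ at random according to $2^{-J}w_v$, and each $u$ according to $2^{-J}\mathbb E[w_{vu}\mid u]$, assigning leftover probability arbitrarily. For $l\ne l'$, this labeling wins with probability at least $4^{-J}\mathbb E\langle w_{v_lu},w_{v_{l'}u}\rangle$. That probability is at most $\delta$, so

$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_\rho y_\rho^2\Big]\le\gamma+4^J\delta=2\epsilon^3.\tag{10}$$

Return to the original weights. Apply Lemma 6 with $g(t)=f(\beta+t)$ and $\nu=\nu_W$, and write $\varphi_W$ for the corresponding function. We have $\mathbb E\varphi_W(1)=U$, and $U':=\mathbb E\varphi_W'(1)$ lies in $[0,U]$ by (2).

For good $\mathcal E$ use part (b), and bound $\varphi_W$ by its tangent at 1. For bad $\mathcal E$ use part (a) with $s=1$. In both cases,

$$\mathbb E\Big[f\Big(\beta+\sum_\rho X_\rho\Big)\,\Big|\,\mathcal E\Big]\le U+(y-1+2\epsilon+\mathbf 1_{\rm bad})U'+\mathbf 1_{\rm good}\frac U{\epsilon^2}\sum_\rho y_\rho^2 .$$

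Taking expectations and using (8)–(10) gives $F(S)\le(1+5\epsilon)U$. ∎

### 5.2. Proof of Theorem 2(b)

Suppose a polynomial time algorithm has ratio $\tau'>\tau$. Choose $\epsilon$ with

$$\tau'(1-\epsilon)>(1+5\epsilon)(\tau+\epsilon),$$

and take $\delta$ from Theorem 9. Fix $\kappa$ and let $K$ be as in Lemma 8. Since $\tau_D\le\tau$ for every $D$, there is a template with marginal $\mu\in\mathcal M$, $k\ge(K+1)h/\epsilon$, $V>0$ and $U\le(\tau+\epsilon)V$. It does not depend on the formula.

Lemma 8 and Theorem 9 turn a formula into an instance with $O(2^{C_\delta n_0/\kappa})$ items. As $\mathrm{OPT}\ge\int f\,d\mu>0$, a constant $\Lambda$ is valid. Run the algorithm and evaluate the utility of its output on a fresh scenario. The result has mean at least $\tau'(1-\epsilon)V$ if the formula is satisfiable, and at most $(1+5\epsilon)(\tau+\epsilon)V$ otherwise. Its second moment is at most the constant $k^2\int f^2d\mu$. A constant number of runs therefore decides satisfiability with error at most $1/3$. A finite table of approximate values of $f$ suffices for this test.

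Repeat polynomially many times, until the error is smaller than the reciprocal of the number of formulas on $n_0$ variables. Some outcome of the coins and of the template draws is then correct for all these formulas. Hard-wire that outcome, keeping only the digits that can be read in the available time.

This gives circuits of size $O(2^{C'n_0/\kappa})$, where $C'$ depends on $\delta$ and on the exponent of the algorithm but not on $\kappa$. Since $\kappa$ is arbitrary, the hypothesis fails. ∎

**Remark 10.** Convexity was used only in Section 4.2. For an arbitrary family, the threshold lies between $\tau(f,\mathrm{conv}\,\mathcal M)$ and $\tau(f,\mathcal M)$.

## 6. Power, Logarithmic and Bounded Utility Functions

The Pareto law of index $\alpha$ is given by $\Pr[a>t]=t^{-\alpha}$ for $t\ge1$. The unrestricted family consists of all laws with $\int f^2d\mu<\infty$.

**Theorem 11.** *Let $c>0$ and $0<p<1$, with $2p<\alpha$ in the Pareto entries for $t^p$. Then $\tau(f,\mathcal M)$ is given by Table 1.*

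*Proof.* We begin with three general bounds. Let $X=\sum_{j\le h}Z_j$, and let $U_W$ and $V_W$ denote the two values of a template conditioned on $W$.

First, $X$ is a 1-cluster, so Lemma 6(a) gives $(e^s\varphi_W(s))'\ge e^sV_W$. Integrating over $[0,1]$, as in the Poisson clock argument of [18], yields

$$U_W\ge V_W-\frac{V_W-f(\beta)}e.\tag{11}$$

Second, for power utility,

$$U\ge\mathbb E[P^p]\,V.\tag{12}$$

This is a case of the decoupling inequality of [4], and it has a short direct proof. Condition on $W$ and put $Y=\beta+X$. For $s>0$, subadditivity and Jensen's inequality give

$$\mathbb Ee^{-s(\beta+\Pi(\nu_W))}=e^{-s\beta-\sum_{j\le h}\mathbb E(1-e^{-sZ_j})}\le e^{-\mathbb E(1-e^{-sY})}\le\mathbb Ee^{-sPY},$$

with $P$ independent of $Y$. Now (12) follows because $t^p$ is a positive mixture of the functions $1-e^{-st}$.

Third, since $\mathbb E[P\mid P\ge1]<2$, Jensen's inequality gives

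$$\mathbb Ef(y+Pt)\le e^{-1}f(y)+(1-e^{-1})f(y+2t).\tag{13}$$

Below, $o(1)$ refers to $D\to\infty$ and is uniform over templates. Recall that $k\ge D$. All our upper bounds use $h=1$ and $W=Z$.

*Unrestricted marginals.* The lower bounds are (11) and (12). For the upper bounds take $Z=(t,0,\dots,0)$. Its ratio for power utility is $\mathbb EP^p$. For the other utilities $f(2t)/f(t)\to1$ as $t\to\infty$, and (13) gives $1-1/e$.

*Mean 1 and variance at most $c^2$.* Put $q=1/(1+c^2)$, so that $\sum_j\mathbb EZ_j^2\le k/q$. By Cauchy–Schwarz,

$$\mathbb EX\le\sqrt{hk/q}=o(k),\qquad \mathbb E\beta=(1-o(1))k,\qquad \mathbb E\beta^2\le k^2/q.$$

The Paley–Zygmund inequality then gives

$$\Pr[\beta\ge k/2]\ge q/4-o(1),\qquad \Pr[\beta\ge k/\ln k]\ge q-o(1).\tag{14}$$

For power utility, $U\ge\mathbb E\beta^p=\Omega(k^p)$ and $V-\mathbb E\beta^p\le(\mathbb EX)^p=o(k^p)$. Hence $\tau=1$.

For bounded $f$, normalize $\sup f=1$. Then $V\le1$ and $\mathbb Ef(\beta)\ge q-o(1)$, so (11) gives $\tau\ge1-(1-q)/e$.

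For $f(z)=\ln(1+z)$, put $t=\sqrt k\ln k$ and replace hidden values above $t$ by zero. This does not increase $U$. It lowers $V$ by at most $(k/q)f(t)/t^2=o(1)$, which is negligible because $V=\Omega(\ln k)$ by (14).

After this change, let $M_W=\beta+\mathbb E[X\mid W]$, so that $V_W\le f(M_W)$. Let $A$ be the event $M_W\ge t\ln k$. For large $k$ it contains the event $\beta\ge k/\ln k$. Hence

$$\mathbb E[V_W\mathbf 1_A]\ge(q-o(1))\ln k,\qquad \mathbb E[V_W\mathbf 1_{A^c}]\le\Big(\frac{1-q}2+o(1)\Big)\ln k.$$

On $A$, the sum $\beta+\Pi(\nu_W)$ has conditional mean $M_W$ and variance at most $tM_W\le M_W^2/\ln k$. It exceeds $M_W/2$ with probability $1-o(1)$, so $U_W\ge(1-o(1))V_W$. Off $A$, (11) gives $U_W\ge(1-1/e)V_W$. Together these yield

$$\tau\ge1-\frac{1-q}{e(1+q)}.$$

For the matching upper bounds, fix $q'\in(q,1)$ and now put $t=\sqrt k/\ln k$. With probability $q'$ let all coordinates equal $s=(1-(1-q')t/k)/q'$. Otherwise let $Z=(t,0,\dots,0)$. The marginal has mean 1, and for large $k$ its second moment is at most $1/q'+t^2/k\le1/q$. By Jensen's inequality and (13),

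$$V=q'f(ks)+(1-q')f(t),\qquad U\le q'f(ks)+(1-q')(1-1/e)f(2t).$$

Letting $k\to\infty$ and then $q'\to q$ matches both lower bounds. Finally, $1-q=\frac{c^2}{1+c^2}$ and $\frac{1-q}{1+q}=\frac{c^2}{2+c^2}$.

*Pareto marginals.* Here $\beta\ge k-h\ge k/2$, which gives $\tau=1$ for bounded $f$.

For power utility and $\alpha>1$ we have $\mathbb EX\le k\int_0^{1/D}u^{-1/\alpha}du=o(k)$. Thus $\tau=1$ as before.

For the logarithm, take $0<s<\min\{\alpha,1\}$. Subadditivity of $z^s$ and Jensen's inequality give

$$V\le\frac1s\ln\Big(1+\sum_j\mathbb EZ_j^s\Big)=\Big(\frac1s+o(1)\Big)\ln k.$$

By (11), $\tau\ge1-(1-\min\{\alpha,1\})/e$.

It remains to match this bound and (12) when $\alpha<1$. Take $\xi$ uniform on $(0,1/k)$ and $\xi'$ uniform on $(1/k,1)$. Set $Z_1=\xi^{-1/\alpha}$ and $Z_2=\dots=Z_k=(\xi')^{-1/\alpha}$. The marginal is Pareto, and $Z_1\ge k^{1/\alpha}$.

For power utility, $\mathbb E\beta^p=O(k^p)=o(V)$ and $U\le\mathbb E\beta^p+\mathbb E[P^p]V$. For the logarithm, $V\ge\alpha^{-1}\ln k$, and (13) gives $U\le e^{-1}\ln k+(1-1/e)V+O(1)$. As $k\to\infty$, these bounds on $U/V$ become $\mathbb EP^p$ and $1-(1-\alpha)/e$. ∎
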